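\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bz}{\bm{z}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
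\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pin}{\bm{\pi}_{\mathrm{nom}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Safe Event-Triggered Learning under Gaussian Process Priors and Convex
Input Constraints with a Dimension-Independent Sampling Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered learning can keep a control barrier function (CBF) condition
feasible while an unknown control-affine system is being identified. The
guarantee of Lederer et al.\ for Gaussian process priors needs unconstrained
inputs, covers only the time up to any given model update, and does not bound
the number of updates. We remove these three restrictions. We assume a known
CBF that is strictly valid on a compact safe set for a closed convex input
set, a prior with stationary, four times continuously differentiable kernels,
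and one input with a known positive margin at the initial state. Except with
probability $\delta$, our scheme satisfies the input constraint and the CBF
condition for all time, also during excitation, has uniformly positive
inter-event times, and takes finitely many measurements. For compact input
sets and nondegenerate priors, $O(\delta^{-2}\log^{n/2+3}(1/\delta))$
measurements suffice in state dimension $n$, so the polynomial exponent depends
on neither the dimension nor the kernel. An example in every dimension shows
that $\Omega(\delta^{-2})$ measurements are necessary for schemes that certify
the CBF condition from the noisy measurements alone.
\end{abstract}

\begin{IEEEkeywords}
Control barrier functions, event-triggered learning, Gaussian processes, input
constraints, sample complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{afety} filters based on control barrier functions (CBFs)
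restrict the input of a control-affine system by one linear inequality
\cite{Ames}. The coefficients of this inequality depend on the dynamics. When
the dynamics are unknown, the coefficients must be estimated during operation,
and the experiments used for this purpose must themselves be safe.

A Gaussian process (GP) prior quantifies how far a measurement can be
extrapolated. It therefore allows a controller to request data only when its
safety certificate is about to fail. Such a controller is useful over an
unlimited horizon only if its requests do not accumulate and its experiments
respect the actuator limits. One would also like to know how many measurements
it will ever need. This article addresses these questions for continuous-time
systems.

\subsubsection*{Related Work}
Event-triggered GP learning was used for feedback linearization in
\cite{Umlauft}. Casta\~neda et al.\ \cite{Castaneda} trigger measurements
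along a direction that is known to be safe, in order to keep a robust CBF
constraint feasible. Our starting point is the work of Lederer, Begzadi\'c,
Hirche, Cort\'es and Herbert \cite{Lederer}, who give a closed-form excitation
that satisfies the CBF condition and restores feasibility with one measurement.
Their Theorem~1 asserts probabilistic safety up to the $\bar N$-th update, for
every $\bar N$. The excitation amplitude is dictated by the model, so it need
not respect a given input constraint. Their lower bound on the $N$-th
inter-event time depends on $N$ and does not by itself imply that the update
times tend to infinity. Indeed, whenever their error bounds hold, their trigger
keeps the input coefficient of the CBF condition nonzero. The guarantee thus
cannot extend beyond a point of the trajectory where this coefficient vanishes,
although a CBF may have such points. A complexity analysis and the treatment of
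input constraints are left open in \cite{Lederer}.

The strongest guarantee with finitely many noisy measurements that we know of
is due to Capone et al.\ \cite{Capone23,Capone25}. They allow compact input
sets and need no initial safe input. In exchange, they require a known
feasibility margin $\eps$, a known speed bound, a known norm bound in a
reproducing kernel Hilbert space (RKHS), and an initial state away from the
boundary. Their exploratory inputs may violate the CBF condition. Their budget
$N$ must exceed a multiple of $\beta_N^2\gamma_N/\eps^2$, where $\beta_N$ is a
confidence parameter and $\gamma_N$ is the maximal information gain
\cite[Theorem~3.2]{Capone25}. For squared exponential kernels this is
$\eps^{-2}$ up to logarithms. For a Mat\'ern kernel of smoothness $\nu$ in
dimension $n$, the bound on $\gamma_N$ in \cite{Vakili} gives
$\eps^{-2-n/\nu}$ even if $\beta_N$ were logarithmic. Mesbah and Verginis
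\cite{Mesbah} learn interval models from noise-free difference quotients and
prove invariance once the robust CBF condition is feasible on the safe set.

In Bayesian optimization, better rates than the information gain suggests have
been derived from the quadratic behavior of a sample path at its maximizer
\cite{deFreitas,Scarlett,Iwazaki}. In particular, Iwazaki \cite{Iwazaki}
obtains nearly $\sqrt T$ regret for Mat\'ern kernels with $\nu>2$ and
$2\nu+n\le\nu^2$, with constants whose dependence on the confidence level is
not quantified. We exploit the same phenomenon. However, our feasibility margin
is a nonsmooth function on an arbitrary compact set, and we need constants that
are uniform in the confidence level.

\subsubsection*{Contribution}
We keep the prior and the measurement model of \cite{Lederer}, and also cover
priors placed directly on the dynamics. We assume that the CBF is strictly
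valid for the given closed convex input set, and that an input with a known
positive margin is available at the initial state. With a new algorithm, we
obtain the following results.
\begin{itemize}
\item Except with probability $\delta$, the input constraint and the CBF
condition hold for all time, finitely many measurements are taken, and the
inter-event times have a uniform positive lower bound
(Theorem~\ref{th:main} and Corollary~\ref{cor:unbounded}). Neither the
feasibility margin over the safe set nor a speed bound has to be known.
\item For compact input sets and nondegenerate priors, the number of
measurements is at most $\delta^{-2}$ up to logarithms. For the prior of
\cite{Lederer} with a positive kernel, its average over plants with margin of
order $\eps$, counted on the event of success, is at most $\eps^{-2}$ up to
logarithms. Constants and powers of logarithms depend on $n$, but the exponent
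$2$ does not.
\item In every dimension, there is an example in which order $\delta^{-2}$
measurements are necessary for all schemes that certify the CBF condition from
the noisy measurements alone (Theorem~\ref{th:lower}).
\end{itemize}
The algorithm combines local polynomial models on grids of several scales
\cite{Shekhar}, the determinant-doubling construction of barycentric spanners
\cite{Awerbuch}, and exploration outward from a known safe action, as in safe
linear bandits \cite{Amani,Hutchinson}. The rate rests on a continuous
counterpart of the isolation lemma \cite{MVV}, which we prove with Minty's
change of variables \cite{Minty}. A related change of variables is applied to
randomly tilted convex problems in \cite{Areces}.

\subsubsection*{Outline}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} develops
the algorithm and its guarantees, Section~\ref{sec:lower} gives the lower
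bound, and Section~\ref{sec:conclusion} concludes. All proofs are collected in
the Appendix.

\section{Problem Formulation and Preliminaries}\label{sec:problem}

\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean,
sum and maximum norms, $\otimes$ for the Kronecker product, $[\bx;\bu]$ for
stacked vectors, and $\one_{\cA}$ for the indicator of an event $\cA$. A
\emph{grid of size $\ell$} is a partition of $\R^n$ into congruent half-open
cubes of diameter $\ell$, called cells. The admissible risk is
$\delta\in(0,1)$, and
\[
\Lambda(r)=\log\frac{e}{\delta r},\qquad 0<r\le1 .
\]
The symbol $C$ denotes a positive constant that may change between
occurrences. It may depend on the problem data $\cC$, $\cU$, $\ba$, $b$,
$\sigma$, $r_0$ and the kernels introduced below, but not on $\delta$, on the
running scales $r$, $r_j$, $\ell$, or on the realization of the plant.

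\subsection{Problem Setting}
The plant is
\begin{equation}\label{eq:sys}
\dot{\bx}=\bm f(\bx)+\bm G(\bx)\bu,\qquad \bx\in\cX\subseteq\R^n,\quad
\bu\in\cU\subseteq\R^m,
\end{equation}
where $\bm f$ and $\bm G$ are unknown and locally Lipschitz on $\R^n$. The set
$\cU$ is convex, and it is compact everywhere except in
Corollary~\ref{cor:unbounded}. We are given a locally Lipschitz nominal
controller $\pin$, a continuously differentiable function $\psi$ whose safe set
$\cC=\{\bx\in\cX:\psi(\bx)\ge0\}$ is nonempty and compact, and a continuous,
strictly increasing function $\alpha$ with $\alpha(0)=0$. Let
\begin{align}
h(\bx,\bu)&=\nabla\psi(\bx)^T\big(\bm f(\bx)+\bm G(\bx)\bu\big)
+\alpha(\psi(\bx))\nonumber\\
&=c_0(\bx)+\textstyle\sum_{i=1}^m c_i(\bx)u_i .\label{eq:h}
\end{align}
The \emph{CBF condition} is $h(\bx,\bu)\ge0$. The local and global
\emph{margins} are
\[
M(\bx)=\sup_{\bu\in\cU}h(\bx,\bu),\qquad \eps=\inf_{\bx\in\cC}M(\bx).
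\]

\begin{assumption}\label{as:cbf}
(a) $M(\bx)>0$ for all $\bx\in\cC$.
(b) The initial state $\bx_0$ lies in $\cC$, and the controller is given
$\bu_0\in\cU$ with $h(\bx_0,\bu_0)\ge r_0$, where $r_0\in(0,1]$ is a known
constant.
(c) Every solution of \eqref{eq:sys} with bounded inputs in $\cU$ that starts
in $\cC$ stays in $\cX$ for a positive time.
\end{assumption}

Part (a) is the CBF assumption of \cite{Lederer}. For compact $\cU$ it gives
$\eps>0$, but the value of $\eps$ is unknown. Part (b) replaces the initial
condition of \cite[Theorem~1]{Lederer}. That condition certifies the sign of
some $c_i(\bx_0)$, $i\ge1$, so that, whenever the initial error bounds hold, a
large input along the $i$-th coordinate satisfies (b). Part (c) says that $\cC$
can only be left through $\{\psi=0\}$. It is implicit in \cite{Lederer} and
automatic for open $\cX$. The initial state may lie on the boundary of $\cC$.

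\begin{assumption}\label{as:data}
The state is observed exactly. At times of its choice, the controller can
measure $\frac{\mathrm d}{\mathrm dt}\psi(\bx(t))$ with additive noise. The
successive noise values are independent $\mathcal N(0,\sigma^2)$ variables with
known $\sigma>0$, independent of the plant, the processes in
Assumption~\ref{as:prior}, $\bx_0$ and $\bu_0$.
\end{assumption}

After adding the known term $\alpha(\psi(\bx))$, each measurement yields a
\emph{label} $y=h(\bx,\bu)+\omega$, where $\omega$ is the noise.

\begin{assumption}\label{as:prior}
There are known Lipschitz functions $\ba:\cC\to\R^p$ and $b:\cC\to\R$ such
that, on $\cC$,
\[
c_0=b+\ba^T\bg_0,\qquad c_i=\ba^T\bg_i,\quad i=1,\dots,m .
\]
The entries of $\bg_0,\dots,\bg_m$ are independent centered GPs on $\R^n$ with
known stationary, four times continuously differentiable kernels.
\end{assumption}

Two cases are of particular interest.
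\begin{itemize}
\item[(P1)] $p=1$, $\ba\equiv1$, $b\equiv0$. This is the prior of
\cite{Lederer}. We write $k_i$ for the kernel of $c_i$.
\item[(P2)] $p=n$, $\ba=\nabla\psi$, $b=\alpha\circ\psi$, both Lipschitz on
$\cC$. Here $\bg_0=\bm f$, and $\bg_1,\dots,\bg_m$ are the columns of $\bm G$.
\end{itemize}
We include (P2) because \eqref{eq:h} is deterministic at critical points of
$\psi$. A stationary prior on the $c_i$ cannot express this, and such a point
always exists in $\cC$ when $\cX$ is open. The next assumption is needed only
for the sampling rate.

\begin{assumption}\label{as:nondeg}
We have $b(\bx)>0$ at every $\bx\in\cC$ with $\ba(\bx)=\bm0$. The kernel of
each entry of $\bg_0$ has a negative definite Hessian at the origin.
\end{assumption}

The first condition is void for (P1). For (P2), it says that $\nabla\psi$ does
not vanish where $\psi=0$. The second condition only excludes sample paths that
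are constant along a fixed direction. Squared exponential kernels and Mat\'ern
kernels with $\nu>2$ meet all requirements on the kernels.

Since the plant is random, Assumption~\ref{as:cbf} describes an event, which we
call $\cA$. We bound the probability that $\cA$ occurs and the controller
fails. Dividing by $\Prob(\cA)$ gives the corresponding conditional statement.
The pair $(\bx_0,\bu_0)$ may depend on the plant in any way. Our goal is to
satisfy the CBF condition with inputs in $\cU$ at all times, using as few
measurements as possible.

\section{Safe Learning with Finitely Many Measurements}\label{sec:main}

Section~\ref{sec:reg} extracts a regularity bound from the prior, and
Section~\ref{sec:local} uses it to build local models. The excitation and the
safety filter follow in Section~\ref{sec:alg}. Section~\ref{sec:cells} shows
that accurate models are needed in only a few places.
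Section~\ref{sec:theorem} combines these results.

\subsection{Regularity of Gaussian Process Samples}\label{sec:reg}
In closed loop, the measured states depend on the unknown functions through the
dynamics, and not only through earlier labels. The usual GP regression formulas
therefore need not describe the conditional distribution. We avoid this
difficulty by basing all error bounds on a property of the sample paths that
involves no data. Fix a closed cube $\cB$ that contains every point within
distance $1$ of $\cC$.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{as:prior}, there is $K\ge1$, depending only on $\cB$ and
the kernels, with the following property. Let $B=K\sqrt{\log(e/\delta)}$. With
probability at least $1-\delta/4$, every entry $g$ of $\bg_0,\dots,\bg_m$
satisfies $|g|\le B$ and $\|\nabla g\|\le B$ on $\cB$, and
\begin{equation}\label{eq:taylor}
|g(\bx')-g(\bx)-\nabla g(\bx)^T(\bx'-\bx)|\le K\ell^2\sqrt{\Lambda(\ell)}
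\end{equation}
for all $\ell\in(0,1]$ and $\bx,\bx'\in\cB$ with $\|\bx-\bx'\|\le\ell$.
\end{lemma}

With $\bg=[\bg_0;\dots;\bg_m]$ and $\bw(\bx,\bu)=[1;\bu]\otimes\ba(\bx)$, we
have
\begin{equation}\label{eq:rep}
h(\bx,\bu)=b(\bx)+\bw(\bx,\bu)^T\bg(\bx).
\end{equation}
Let $W=\max\{1,\max_{\cC\times\cU}\|\bw\|_1\}$. Let $L_b$ be a Lipschitz
constant of $b$, and let $L_w$ be one of $\bw(\cdot,\bu)$ with values in the
sum norm, uniformly in $\bu\in\cU$. On the event of Lemma~\ref{lem:reg}, both
$h(\cdot,\bu)$ and $M$ are Lipschitz on $\cC$ with the known constant
$L=L_b+B(W+L_w)$.

\subsection{Learning Local Models}\label{sec:local}
The accuracy that a model needs is proportional to the local margin. We
therefore work with \emph{levels} $j=0,1,\dots$ and set
\[
d=p(m+1)(n+1),\qquad r_j=2^{-j}r_0,\qquad \eta_j=\frac{r_j}{56d}.
\]
Let $\ell_j$ be the largest $\ell\in\{1,\frac12,\frac14,\dots\}$ with
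$WK\ell^2\sqrt{\Lambda(\ell)}\le\eta_j$. Let $\cG_j$ consist of those cells of
a grid of size $\ell_j$ that meet $\cC$. For $Q\in\cG_j$ with center $\bx_Q$,
define the features
\[
\bm\phi_Q(\bx,\bu)=\bw(\bx,\bu)\otimes[1;\bx-\bx_Q]\in\R^d .
\]
Let $\bm\theta_Q\in\R^d$ stack the values and gradients at $\bx_Q$ of the
entries of $\bg$. On the event of Lemma~\ref{lem:reg},
$\|\bm\theta_Q\|_\infty\le B$ and
\begin{equation}\label{eq:bias}
|h-b-\bm\theta_Q^T\bm\phi_Q|\le\eta_j\quad\text{on }(Q\cap\cC)\times\cU .
\end{equation}

The \emph{model} of the pair $(j,Q)$ is an invertible matrix
$\bm\Phi\in\R^{d\times d}$ and a vector $\bm Y\in\R^d$, initially
$\bm\Phi=(\eta_j/B)\bm I$ and $\bm Y=\bm0$. It defines coefficients, a
prediction and a triggering function by
\[
\bm\lambda=\bm\Phi^{-1}\bm\phi_Q,\qquad \mu=b+\bm Y^T\bm\lambda,\qquad
\Gamma=\|\bm\lambda\|_\infty .
\]
We call the model \emph{accurate} if
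$\|\bm Y-\bm\Phi^T\bm\theta_Q\|_\infty\le3\eta_j$.

An \emph{update} is allowed at $(\bz,\bu)\in(Q\cap\cC)\times\cU$ if
$\Gamma(\bz,\bu)\ge2$. Given a number $\bar y$, it selects an index $i$ with
$|\lambda_i(\bz,\bu)|=\Gamma(\bz,\bu)$, replaces the $i$-th column of $\bm\Phi$
by $\bm\phi_Q(\bz,\bu)$, and replaces $Y_i$ by $\bar y-b(\bz)$. This is the
exchange step of \cite{Awerbuch}.

\begin{lemma}\label{lem:model}
Updates keep $\bm\Phi$ invertible, and each model of level $j$ admits at most
\[
\kappa_j=\lceil d\log_2(2WB/\eta_j)\rceil
\]
of them. On the event of Lemma~\ref{lem:reg}, the initial model is accurate,
and an update with $|\bar y-h(\bz,\bu)|\le2\eta_j$ preserves accuracy.
Moreover, an accurate model satisfies, on $(Q\cap\cC)\times\cU$,
\begin{equation}\label{eq:err}
\Gamma(\bx,\bu)\le2\ \Longrightarrow\ |\mu(\bx,\bu)-h(\bx,\bu)|\le r_j/8 .
\end{equation}
\end{lemma}

The two thresholds meet at $\Gamma=2$. At such a point, the prediction is still
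reliable, and a measurement is already informative enough for an update. This
is where we excite the system.

\subsection{Safe Excitation and Control Synthesis}\label{sec:alg}
Since the amplitude of the input is limited, we reduce the noise by averaging.
The batch size and the spacing of measurements at level $j$ are
\begin{equation}\label{eq:batch}
q_j=\Big\lceil\frac{2\sigma^2}{\eta_j^2}
\log\frac{2^{j+4}\kappa_j|\cG_j|}{\delta}\Big\rceil,\qquad
\tau_j=\frac{\eta_j}{L\kappa_jq_j}.
\end{equation}

Algorithm~\ref{alg} runs in \emph{rounds}. A round starts at a state $\bz$,
with a level $j$ and an input $\bv$ of margin at least $r_j$. It uses the model
of the cell of $\cG_j$ that contains $\bz$, and the convex set
\begin{equation}\label{eq:S}
\cS=\{\bu\in\cU:\mu(\bz,\bu)\ge r_j/2\},
\end{equation}
which changes whenever the model does. Measurements are triggered as long as
the prediction is not reliable on all of $\cS\cup\{\bv\}$. Afterwards, the
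safety filter
\begin{equation}\label{eq:filter}
\bm\pi(\bx)=\arg\min_{\bu\in\cS}\|\bu-\pin(\bx)\|
\end{equation}
is applied. Models are kept between rounds. Choices are made by a fixed
measurable rule, and the algorithm halts if a step cannot be executed or the
state leaves $\cC$.

\begin{algorithm}[t]
\caption{Safe Learning under Input Constraints}\label{alg}
\begin{algorithmic}[1]
\State $j\gets0$, $\bv\gets\bu_0$
\Loop
\State $\bz\gets\bx(t)$; select the model of $(j,Q)$ with $\bz\in Q$
\While{$\max_{\bu\in\cS\cup\{\bv\}}\Gamma(\bz,\bu)\ge2$}\label{ln:while}
\If{$\Gamma(\bz,\bv)\ge2$} $\bar{\bu}\gets\bv$
\Else{} choose $\bar{\bu}\in\cS$ with $\Gamma(\bz,\bar{\bu})=2$
\EndIf
\For{$q_j$ repetitions}
\State hold $\bar{\bu}$ until the elapsed time or the displacement of the
state in this repetition equals $\tau_j$
\State take one measurement
\EndFor
\State update at $(\bz,\bar{\bu})$ with the mean $\bar y$ of these labels
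\EndWhile
\State apply \eqref{eq:filter} until $\|\bx(t)-\bz\|=r_j/(8L)$
\State choose $\bv\in\arg\max_{\bu\in\cU}\mu(\bz,\bu)$
\State $\rho\gets\mu(\bz,\bv)-r_j/4$
\State $j\gets\min\{i\ge0:r_i\le\rho\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

Since $\bm\lambda(\bz,\cdot)$ is affine, the test in line~\ref{ln:while}
amounts to $2d$ linear programs when $\cU$ is a polytope, and
\eqref{eq:filter} is then a quadratic program. Every excitation is held for a
positive time.

\begin{proposition}\label{prop:round}
Let Assumptions~\ref{as:data} and~\ref{as:prior} hold. There is an event $\cE$
with $\Prob(\cE)\ge1-\delta/2$, contained in the event of Lemma~\ref{lem:reg},
on which the following is true if $h(\bx_0,\bu_0)\ge r_0$. As long as the state
remains in $\cC$, every step of Algorithm~\ref{alg} can be executed, and in
each round:
\begin{enumerate}
\item[(a)] at the start, $h(\bz,\bv)\ge r_j$, and $M(\bz)<4r_j$ if $j\ge1$;
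\item[(b)] $h(\bx(t),\bu(t))\ge r_j/4$ throughout;
\item[(c)] after the while loop, $\cS$ contains every $\bu\in\cU$ with
$h(\bz,\bu)\ge r_j$;
\item[(d)] the next level is at most $j+1$.
\end{enumerate}
\end{proposition}

The proof uses only the continuity of the state signal and the form
\eqref{eq:rep} of the mean of the labels. It uses neither
Assumption~\ref{as:cbf}(a) nor the relation \eqref{eq:h} between $h$ and the
motion.

\subsection{Counting the Nearly Infeasible Cells}\label{sec:cells}
By Proposition~\ref{prop:round}(a), a model of level $j\ge1$ is used only if
its cell contains a point of $\cC$ with $M\le4r_j$. Let $D_j$ be the number of
such cells in $\cG_j$, and let $D_0=|\cG_0|$. The trivial bound
$D_j\le|\cG_j|$ is of order $r_j^{-n/2}$ up to logarithms. The next lemma shows
that it is far from the truth on average.

\begin{lemma}\label{lem:iso}
Let $g$ be a centered GP with a stationary, four times continuously
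differentiable kernel $k$ whose Hessian at the origin is negative definite. Let
$\cR\subseteq\cB$ be compact, $\varphi:\cR\to\R$ continuous, $r>0$, and
$0<\ell\le\min\{1,\sqrt r\}$. Let $D$ be the number of cells of a grid of size
$\ell$ that meet $\{\bx\in\cR:g(\bx)+\varphi(\bx)\le r\}$. Then
\begin{equation}\label{eq:iso}
\E\big[D\,\one_{\{g+\varphi>0\text{ on }\cR\}}\big]\le
C\,r\,(\sqrt r/\ell)^n ,
\end{equation}
where $C$ depends only on $k$ and $\cB$.
\end{lemma}

The constant does not depend on $\varphi$ or $\cR$. We can therefore absorb the
maximization over $\cU$ into $\varphi$, and we need no regularity of the
boundary of $\cC$.

\begin{proposition}\label{prop:cells}
Under Assumptions~\ref{as:data}--\ref{as:nondeg}, for all $j\ge0$ and $r>0$,
\begin{align}
\E\big[D_j\one_{\cE\cap\{\eps>0\}}\big]&\le C\,r_j\Lambda(r_j)^{(n+1)/2},
\label{eq:cells}\\
\Prob\big(\cE\cap\{0<\eps\le r\}\big)&\le C\,rB .\label{eq:smallmargin}
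\end{align}
\end{proposition}

A cell of level $j$ costs about $r_j^{-2}$ measurements. By \eqref{eq:cells},
the expected cost of the whole level is about $r_j^{-1}$, whatever the
dimension.

\subsection{Safety for All Time and Sample Complexity}\label{sec:theorem}
Let $N$ be the total number of measurements that Algorithm~\ref{alg} takes on
$[0,\infty)$. Put $\bar\eps=\min\{\eps,r_0\}$ and
$F=\max\{1,\max_{\cC\times\cU}\|\bm f+\bm G\bu\|\}$. Neither quantity is used
by the algorithm.

\begin{theorem}\label{th:main}
Let $\cU$ be compact and convex, and let Assumptions~\ref{as:data}
and~\ref{as:prior} hold. On $\cA\cap\cE$, where $\Prob(\cE)\ge1-\delta/2$,
Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] The closed loop is defined for all $t\ge0$, with $\bx(t)\in\cC$,
$\bu(t)\in\cU$ and $h(\bx(t),\bu(t))>0$.
\item[(ii)] $N\le C\bar\eps^{\,-2-n/2}\Lambda(\bar\eps)^{n/4+2}$. Distinct
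instants at which a measurement is taken or the feedback law changes are at
least $\bar\eps^{\,3}/(CF\Lambda(\bar\eps)^{5/2})$ apart.
\item[(iii)] Outside the excitation periods, and thus forever after the last
measurement, $\bu(t)$ is at least as close to $\pin(\bx(t))$ as any
$\bu'\in\cU$ with $h(\bx(t),\bu')\ge2r_0$.
\end{enumerate}
If Assumption~\ref{as:nondeg} also holds, the following is true.
\begin{enumerate}
\item[(iv)] The probability that $\cA$ occurs and one of (i)--(iii) or
\begin{equation}\label{eq:budget}
N\le C\,\delta^{-2}\log^{n/2+3}(e/\delta)
\end{equation}
fails is at most $\delta$.
\item[(v)] For the prior (P1) with $k_0>0$, and all $r\in(0,1]$,
\[
\E\big[N\one_{\cA\cap\cE}\mid r<\eps\le2r\big]\le
C\,r^{-2}\Lambda(r)^{(n+5)/2}.
\]
\end{enumerate}
\end{theorem}

Parts (i) and (ii) extend the guarantee of \cite[Theorem~1]{Lederer} to an
infinite horizon and to constrained inputs, and they exclude Zeno behavior.
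Part (iii) compares the controller with the exact-model filter whose constraint
is tightened by $2r_0$. The designer may decrease $r_0$ freely, at the price of
larger constants. Parts (iv) and (v) replace the pathwise exponent $2+n/2$ in
(ii) by $2$. In particular, the exponent is $2$ for every Mat\'ern kernel with
$\nu>2$ and every $n$. This should be compared with the exponent $2+n/\nu$
suggested by the information gain, keeping in mind that (v) is an average over
the prior, whereas \cite{Capone25} gives a worst-case bound over an RKHS ball.

To cover the unconstrained setting of \cite{Lederer}, let $\cU$ be closed and
convex. We run Algorithm~\ref{alg} in phases $k=1,2,\dots$. Phase $k$ uses
fresh models, the risk $2^{-k}\delta$, and the input set
$\cU_k=\{\bu\in\cU:\|\bu\|\le\|\bu_0\|+k\}$. It ends when the level is set to
$k$. The next phase takes the current $\bv$ and $r_k$ as its initial input and
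initial margin.

\begin{corollary}\label{cor:unbounded}
Let $\cU$ be closed and convex, for instance $\cU=\R^m$, and let
Assumptions~\ref{as:data} and~\ref{as:prior} hold. On $\cA$, outside an event
of probability at most $\delta$, the phased algorithm satisfies
Theorem~\ref{th:main}(i). Its input is bounded on $[0,\infty)$, it takes
finitely many measurements, and its inter-event times have a positive lower
bound.
\end{corollary}

We do not claim the rate \eqref{eq:budget} for unbounded $\cU$.

\section{Optimality of the Exponent in an Example}\label{sec:lower}

A lower bound has to specify which information a scheme may use for its
certificate. With exact states, a scheme could differentiate the state signal
and obtain noise-free labels, which would make Assumption~\ref{as:data}
pointless. GP regression instead uses the states only as the locations of the
labels. We formalize this as follows. A \emph{scheme} is a causal, possibly
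randomized rule that observes the state, chooses inputs in $\cU$ and
measurement times, and may halt.

\begin{definition}\label{def:cert}
Let $h$ be given by \eqref{eq:rep}, with $\bg$ drawn from the prior. Run a
scheme on a plant \eqref{eq:sys} and give it the labels $h(\bx,\bu)+\omega$.
The plant and $(\bx_0,\bu_0)$ may depend on $\bg$ arbitrarily, and need not
satisfy \eqref{eq:h}. The scheme is \emph{$\delta$-certifying} if, for every
such choice, the probability is at most $\delta$ that
$h(\bx_0,\bu_0)\ge r_0$ and the scheme applies an input with $h(\bx,\bu)<0$ at
some $\bx\in\cC$.
\end{definition}

Algorithm~\ref{alg} is $\delta$-certifying by Proposition~\ref{prop:round} and
the remark that follows it. For our example, take any $n,m\ge1$, any nonempty
compact convex $\cU$, and
\[
\cX=[-1,1]\times[0,1]^{n-1},\quad \psi(\bx)=x_1,\quad \alpha(s)=12s,
\]
so that $\cC=[0,1]^n$. Draw $c_0,\dots,c_m$ from (P1), and let
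\begin{equation}\label{eq:example}
\dot x_1=c_0(\bx)-12x_1+\sum_{i=1}^mc_i(\bx)u_i,\qquad
\dot x_l=0,\quad l\ge2 .
\end{equation}
This plant satisfies \eqref{eq:h}. A kernel is \emph{universal} on $\cC$ if its
RKHS is dense in the continuous functions on $\cC$.

\begin{theorem}\label{th:lower}
Consider \eqref{eq:example} under Assumptions~\ref{as:data}
and~\ref{as:prior}, with kernels that are universal on $\cC$ and with $k_0>0$.
There are initial data $(\bx_0,\bu_0)$, which may depend on the plant, and
constants $\delta_0,C>0$ such that the following holds for $\delta<\delta_0$.
Suppose that a scheme is $\delta$-certifying and that, with probability at
least $1-\delta$, either $\cA$ fails or the scheme runs for all time with at
most $\bar N$ measurements. Then
\[
\bar N\ge\sigma^2/(C\delta^2).
\]
\end{theorem}

The hypotheses include squared exponential kernels and Mat\'ern kernels with
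$\nu>2$, for which Theorem~\ref{th:main}(iv) also applies. Hence
\eqref{eq:budget} is optimal up to its logarithmic factor among certifying
schemes. The reason is that the margin is of order $\delta$ with probability of
order $\delta$, and certifying such a margin takes order $\sigma^2/\delta^2$
labels. Theorem~\ref{th:lower} says nothing about schemes outside
Definition~\ref{def:cert}.

\section{Conclusions}\label{sec:conclusion}
Under a GP prior with four times continuously differentiable stationary
kernels, a known CBF that is strictly valid for a closed convex input set can
be enforced for all time, with high probability, from one initial input of
known margin and finitely many noisy measurements. For compact input sets and
nondegenerate priors, the number of measurements is at most $\delta^{-2}$ up to
logarithms in every dimension, and this exponent cannot be improved for
certifying schemes. Our constants are conservative and can grow rapidly with
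the dimension, and we have not evaluated the algorithm numerically. The sharp
logarithmic factor, the optimal inter-event time, and the rate for unbounded
input sets are not determined here.

\section*{Appendix}

\subsection{Proof of Lemma~\ref{lem:reg}}
We use standard results from \cite[Chapters~1 and~2]{Adler}. Each entry $g$ has
a continuously differentiable version. Let $X$ be one of the finitely many
processes $g$ and $\partial_lg$. Its covariance function is $k$ or
$-\partial_l^2k$, which is even and twice continuously differentiable. Hence
$\E|X(\bx)-X(\bx')|^2\le C\|\bx-\bx'\|^2$. Dudley's entropy bound gives
$\E\sup_{\cB}|X|\le C$ and, for $i\ge0$,
\[
\E\sup_{\bx,\bx'\in\cB,\ \|\bx-\bx'\|\le2^{-i}}|X(\bx)-X(\bx')|
\le C2^{-i}\sqrt{i+1}.
\]
The Borell--TIS inequality states that the supremum of an almost surely bounded
centered Gaussian family with variances at most $s^2$ exceeds its mean by more
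than $ts$ with probability at most $e^{-t^2/2}$. We apply it to the first
supremum with $t^2=2\log(C/\delta)$. We apply it to the $i$-th increment
supremum, for which $s\le C2^{-i}$, with $t^2=2\log(C2^i/\delta)$.

By a union bound, with probability at least $1-\delta/4$, all these processes
are bounded by $C\sqrt{\log(e/\delta)}$, and
\[
\|\nabla g(\bx)-\nabla g(\bx')\|\le C\ell\sqrt{\Lambda(\ell)}
\quad\text{for }\|\bx-\bx'\|\le\ell\le1 .
\]
Integrating along the segment from $\bx$ to $\bx'$ gives \eqref{eq:taylor}.
\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:model}}
By Cramer's rule, an update multiplies $|\det\bm\Phi|$ by $|\lambda_i|\ge2$.
Every column has norm at most $2W$, so $|\det\bm\Phi|\le(2W)^d$ by Hadamard's
inequality. The initial determinant is $(\eta_j/B)^d$. This proves the first
claim.

Initially,
$\|\bm Y-\bm\Phi^T\bm\theta_Q\|_\infty\le(\eta_j/B)\|\bm\theta_Q\|_\infty
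\le\eta_j$. An update changes one entry of $\bm Y-\bm\Phi^T\bm\theta_Q$, to
$\bar y-b(\bz)-\bm\theta_Q^T\bm\phi_Q(\bz,\bu)$. By \eqref{eq:bias}, its
absolute value is at most $2\eta_j+\eta_j$. Finally,
\[
\mu-b-\bm\theta_Q^T\bm\phi_Q=(\bm Y-\bm\Phi^T\bm\theta_Q)^T\bm\lambda .
\]
For an accurate model and $\Gamma\le2$, this and \eqref{eq:bias} give
$|\mu-h|\le(6d+1)\eta_j\le r_j/8$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:round}}
\emph{The event $\cE$.} Index each possible batch by its level $j$, its cell
$Q\in\cG_j$, and its number $i\le\kappa_j$ within that model. The number of
measurements taken before this batch starts is a stopping time for the
filtration generated by $\bg$, the plant, the initial data and the successive
noise values. Given that the batch starts, the next $q_j$ noise values are
therefore independent $\mathcal N(0,\sigma^2)$ variables. Their mean exceeds
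$\eta_j$ in absolute value with probability at most
\[
2e^{-q_j\eta_j^2/(2\sigma^2)}\le\frac{2^{-j-3}\delta}{\kappa_j|\cG_j|}.
\]
These bounds sum to $\delta/4$. Let $\cE$ be the event that none of these
deviations occurs and the conclusions of Lemma~\ref{lem:reg} hold.

We work on $\cE$ and argue by induction over the rounds. The hypothesis is that
(a) holds and all models are accurate. It is true at the start.

\emph{The while loop.} The loop takes at most $\kappa_jq_j$ measurements, so
during it $\|\bx(t)-\bz\|\le\kappa_jq_j\tau_j=\eta_j/L$. Each batch mean thus
satisfies $|\bar y-h(\bz,\bar{\bu})|\le2\eta_j$, and the model stays accurate by
Lemma~\ref{lem:model}.

If $\Gamma(\bz,\bv)\ge2$, the excitation is $\bv$, and $h(\bz,\bv)\ge r_j$.
Otherwise, \eqref{eq:err} gives $\mu(\bz,\bv)\ge7r_j/8$, so $\bv\in\cS$. If the
loop condition holds in this case, the convex set $\cS$ also contains a point
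with $\Gamma\ge2$. By continuity, it contains some $\bar{\bu}$ with
$\Gamma(\bz,\bar{\bu})=2$. Then \eqref{eq:err} and \eqref{eq:S} give
$h(\bz,\bar{\bu})\ge3r_j/8$.

\emph{The filter.} When the loop ends, $\bv\in\cS$ and $\Gamma(\bz,\cdot)<2$ on
$\cS$. Hence
\begin{equation}\label{eq:onS}
|\mu(\bz,\bu)-h(\bz,\bu)|\le r_j/8\quad\text{for all }\bu\in\cS .
\end{equation}
Every input applied in the round therefore has $h(\bz,\bu)\ge3r_j/8$. Since
$\|\bx(t)-\bz\|\le r_j/(8L)$ throughout the round, (b) follows.

For (c), suppose that $\bu\in\cU\setminus\cS$ has $h(\bz,\bu)\ge r_j$. The
segment from $\bv$ to $\bu$ contains a point $\bu'$ with
$\mu(\bz,\bu')=r_j/2$. This point lies in $\cS$, so $h(\bz,\bu')\le5r_j/8$ by
\eqref{eq:onS}. But the affine function $h(\bz,\cdot)$ is at least $r_j$ at
both ends of the segment, a contradiction.

\emph{The next round.} Denote its state, input and level by $\bz^+$, $\bv^+$
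and $j^+$. Since $M(\bz)\ge r_j$, (c) shows that $\cS$ contains a maximizer of
$h(\bz,\cdot)$. By \eqref{eq:onS}, $\mu(\bz,\bv^+)\ge M(\bz)-r_j/8$, and
therefore
\[
\rho\ge M(\bz)-\tfrac38r_j\ge\tfrac58M(\bz)\ge\tfrac58r_j .
\]
So $j^+$ is well defined and (d) holds. Since $\bv^+\in\cS$,
\[
h(\bz^+,\bv^+)\ge\mu(\bz,\bv^+)-\tfrac18r_j-\tfrac18r_j=\rho\ge r_{j^+}.
\]
If $j^+\ge1$, minimality gives $2r_{j^+}>\rho\ge\frac58M(\bz)$, so that
\[
M(\bz^+)\le M(\bz)+\tfrac18r_j\le\tfrac98M(\bz)<4r_{j^+}.
\]
This is (a) for the next round. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:iso}}
For $r>1$, the claim follows from $D\le C\ell^{-n}$. Assume $r\le1$.

\emph{Extracting a random tilt.} Let $\bm\Sigma=-\nabla^2k(\bm0)$ and
\[
\chi(\bx)=\frac{k(\bx)}{k(\bm0)},\qquad
\bze(\bx)=-\frac{\bm\Sigma^{-1}\nabla k(\bx)}{\chi(\bx)} .
\]
We have $\bze(\bm0)=\bm0$, and the Jacobian of $\bze$ at $\bm0$ is the
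identity. On a small closed ball around $\bm0$, whose radius depends only on
$k$, we therefore have
\[
\tfrac12\le\chi\le1,\quad\|\bze\|\le1,\quad
\|\bze(\bx)-\bze(\bx')\|\ge\tfrac12\|\bx-\bx'\| .
\]
Cover $\cB$ by a fixed number of translates of this ball. The count $D$ is
subadditive, and positivity on $\cR$ implies positivity on each piece. By
stationarity, we may thus assume that $\cR$ is a nonempty subset of the ball
around $\bm0$.

The variables $\xi_0=g(\bm0)\sim\mathcal N(0,k(\bm0))$ and
$\bxi=\nabla g(\bm0)\sim\mathcal N(\bm0,\bm\Sigma)$ are independent, because
$\nabla k(\bm0)=\bm0$. Gaussian regression on them gives
\[
g=\tilde g+\chi\,(\xi_0+\bxi^T\bze),
\]
where $\tilde g$ is continuous and independent of $(\xi_0,\bxi)$. Condition on
$\tilde g$, and define on $\cR$
\begin{align*}
H_{\bxi}&=\bxi^T\bze+(\tilde g+\varphi)/\chi,\\
\mathcal W_{\bxi}&=\{\bx\in\cR:H_{\bxi}(\bx)\le
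\textstyle\min_{\cR}H_{\bxi}+2r\}.
\end{align*}
Then $(g+\varphi)/\chi=\xi_0+H_{\bxi}$. If $g+\varphi>0$ on $\cR$ and $D\ge1$,
then
\[
0<\xi_0+\textstyle\min_{\cR}H_{\bxi}\le2r
\quad\text{and}\quad\{g+\varphi\le r\}\subseteq\mathcal W_{\bxi}.
\]
Given $\bxi$, the first event has probability at most $Cr$, and
$\mathcal W_{\bxi}$ does not depend on $\xi_0$. Let $D'(\bxi)$ be the number of
cells that meet $\mathcal W_{\bxi}$. It remains to show that
$\E D'(\bxi)\le C(\sqrt r/\ell)^n$.

\emph{Counting by monotonicity.} Call $(\bxi,\bx)$ a \emph{pair} if
$\bx\in\mathcal W_{\bxi}$. For two pairs $(\bxi,\bx)$ and $(\bxi',\bx')$, write
$\bze=\bze(\bx)$ and $\bze'=\bze(\bx')$. Adding
$H_{\bxi}(\bx)\le H_{\bxi}(\bx')+2r$ and
$H_{\bxi'}(\bx')\le H_{\bxi'}(\bx)+2r$ gives
$(\bxi-\bxi')^T(\bze-\bze')\le4r$. Consequently,
\begin{equation}\label{eq:minty}
\|\bxi-\bxi'\|^2+\|\bze-\bze'\|^2\le
\|(\bxi-\bze)-(\bxi'-\bze')\|^2+8r .
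\end{equation}
Take an auxiliary grid of size $\sqrt r$, and assign each pair to the cell $T$
that contains $\bxi-\bze(\bx)$. For each $T$ that receives a pair, fix one such
pair $(\bxi_T,\bx_T)$. By \eqref{eq:minty}, every pair assigned to $T$
satisfies
\[
\|\bxi-\bxi_T\|\le3\sqrt r,\qquad\|\bx-\bx_T\|\le6\sqrt r .
\]
A ball of radius $6\sqrt r$ meets at most $C(\sqrt r/\ell)^n$ cells of size
$\ell$. Hence
\[
D'(\bxi)\le C(\sqrt r/\ell)^n\sum_T\one_{\{\|\bxi-\bxi_T\|\le3\sqrt r\}} .
\]
The ball of radius $3\sqrt r$ around $\bxi_T$ has volume
$C\operatorname{vol}(T)$, and it lies within distance $1+4\sqrt r\le5$ of every
point of $T$. With $p_{\bxi}$ denoting the Gaussian density of $\bxi$, we get
\[
\sum_T\Prob\big(\|\bxi-\bxi_T\|\le3\sqrt r\big)\le
C\int_{\R^n}\sup_{\|\bm s\|\le5}p_{\bxi}(\bm y+\bm s)\,\mathrm d\bm y .
\]
The integral is finite and depends only on $\bm\Sigma$. \hfill$\blacksquare$

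\subsection{Proof of Proposition~\ref{prop:cells}}
Write $\Lambda_j=\Lambda(r_j)$. If $\ell^2$ is a sufficiently small constant
multiple of $r_j\Lambda_j^{-1/2}$, then
$WK\ell^2\sqrt{\Lambda(\ell)}\le\eta_j$. From this and the definitions, we
obtain the following bounds, which do not need Assumption~\ref{as:nondeg}:
\begin{equation}\label{eq:orders}
\begin{gathered}
\frac{r_j}{C\Lambda_j^{1/2}}\le\ell_j^2\le r_j,\qquad
|\cG_j|\le Cr_j^{-n/2}\Lambda_j^{n/4},\\
B,L\le C\Lambda_j^{1/2},\qquad \kappa_j\le C\Lambda_j,\\
q_j\le Cr_j^{-2}\Lambda_j,\qquad \tau_j\ge r_j^3/(C\Lambda_j^{5/2}).
\end{gathered}
\end{equation}

By Assumption~\ref{as:nondeg} and compactness, there are $a_*,b_*>0$ such that
$\|\ba(\bx)\|_\infty\le a_*$ implies $b(\bx)\ge b_*$. On $\cE$, we have
$|M(\bx)-b(\bx)|\le CB\|\ba(\bx)\|_\infty$. Hence there is a deterministic
number $\underline a=1/(CB)\le1$ such that, on $\cE$,
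\[
M(\bx)\le b_*/2\ \Longrightarrow\ \|\ba(\bx)\|_\infty\ge\underline a .
\]
Every such point lies in one of the $2p$ deterministic compact sets
$\cR_{l,\pm}=\{\bx\in\cC:\pm a_l(\bx)\ge\underline a\}$. On $\cR_{l,\pm}$,
\[
M/|a_l|=\pm g_{0,l}+\varphi ,
\]
where $g_{0,l}$ is the $l$-th entry of $\bg_0$ and
\[
\varphi=\frac1{|a_l|}\Big(b+\sum_{l'\ne l}a_{l'}g_{0,l'}
+\max_{\bu\in\cU}\sum_{i=1}^mu_i\,\ba^T\bg_i\Big)
\]
is continuous and independent of $g_{0,l}$. If $\eps>0$, then $M/|a_l|$ is
positive on $\cR_{l,\pm}$. Moreover, $M\le r$ implies
$M/|a_l|\le r/\underline a$ there.

For $j\ge1$ with $4r_j\le b_*/2$, we condition on $\varphi$ and apply
Lemma~\ref{lem:iso} to each set, with threshold $4r_j/\underline a$ and grid
size $\ell_j$. By \eqref{eq:orders}, the left side of \eqref{eq:cells} is at
most
\[
Cr_jB\,\big(B\Lambda_j^{1/2}\big)^{n/2}\le Cr_j\Lambda_j^{(n+1)/2}.
\]
For the finitely many other levels, $r_j\ge1/C$, and $D_j\le|\cG_j|$ suffices.

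For \eqref{eq:smallmargin}, we may assume
$r\le\min\{b_*/2,\underline a\}$, since the claim is otherwise trivial. On
$\cE\cap\{0<\eps\le r\}$, at least one of the $2p$ sublevel sets with threshold
$r/\underline a$ is nonempty. Lemma~\ref{lem:iso} with grid size
$\sqrt{r/\underline a}$ bounds the probability by $Cr/\underline a\le CrB$.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:main}}
We work on $\cA\cap\cE$. Let $t^*$ be the supremum of the times up to which the
algorithm runs with the state in $\cC$. By Proposition~\ref{prop:round}(a),
every level that is used satisfies
\begin{equation}\label{eq:levels}
j=0\quad\text{or}\quad r_j>\eps/4 .
\end{equation}
In particular, $r_j\ge\bar\eps/4$. Each holding period lasts at least
$\tau_j/F$. During each completed application of the filter, the state moves by
at least $r_j/(8L)-\eta_j/L\ge\tau_j$, which also takes time at least
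$\tau_j/F$. With \eqref{eq:orders}, this gives the separation in (ii) on
$[0,t^*)$.

Suppose that $t^*<\infty$. There are finitely many events before $t^*$, the
speed is bounded, and $\cC$ is closed. So $\bx(t^*)\in\cC$, and
Proposition~\ref{prop:round} applies at $t^*$. The feedback in force from $t^*$
on is either constant or the composition of $\pin$ with the projection onto a
fixed nonempty compact convex set. It is locally Lipschitz, so the solution
continues uniquely. It stays in $\cX$ for a positive time by
Assumption~\ref{as:cbf}(c). If $\psi(\bx(t^*))=0$, the right derivative of
$\psi(\bx(t))$ at $t^*$ equals $h(\bx(t^*),\bu(t^*))>0$. If
$\psi(\bx(t^*))>0$, continuity applies. In both cases, the state stays in $\cC$
beyond $t^*$, a contradiction. This proves (i).

Only $D_j$ models of level $j$ can be used, each for at most $\kappa_j$
batches. Thus
\begin{equation}\label{eq:Nsum}
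N\le\sum_{j\text{ satisfying \eqref{eq:levels}}}D_j\kappa_jq_j .
\end{equation}
Inserting $D_j\le|\cG_j|$ and \eqref{eq:orders}, and summing the geometric
series, completes (ii).

For (iii), $h(\bx(t),\bu')\ge2r_0$ implies $h(\bz,\bu')\ge2r_0-r_j/8\ge r_j$.
So $\bu'\in\cS$ by Proposition~\ref{prop:round}(c), and \eqref{eq:filter} gives
the claim.

Now let Assumption~\ref{as:nondeg} hold, and let $r\in(0,1]$. From
\eqref{eq:Nsum}, \eqref{eq:cells} and \eqref{eq:orders},
\begin{align}
\E\big[N\one_{\cA\cap\cE\cap\{\eps>r\}}\big]
&\le C\sum_{j=0\text{ or }r_j>r/4}r_j^{-1}\Lambda_j^{(n+5)/2}\nonumber\\
&\le Cr^{-1}\Lambda(r)^{(n+5)/2}.\label{eq:mean}
\end{align}
Choose $r=\delta/(CB)$ with $C$ so large that $r\le1$ and the right side of
\eqref{eq:smallmargin} is at most $\delta/4$. Then
$\Lambda(r)\le C\log(e/\delta)$. By Markov's inequality and \eqref{eq:mean},
the part of $\cA\cap\cE\cap\{\eps>r\}$ on which
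\[
N>C\delta^{-2}B\log^{(n+5)/2}(e/\delta)
\]
has probability at most $\delta/4$, for a suitable $C$. The three exceptional
events have total probability at most $\delta/2+\delta/4+\delta/4$. Since
$B=K\log^{1/2}(e/\delta)$, this proves (iv).

For (v), let $\chi=k_0/k_0(\bm0)$ and $\chi_-=\min_{\cC}\chi>0$. Write
\begin{equation}\label{eq:split}
c_0=\tilde c_0+\xi_0\chi,\qquad\xi_0=c_0(\bm0).
\end{equation}
The Gaussian variable $\xi_0$ is independent of
$Z=(\tilde c_0,c_1,\dots,c_m)$. For fixed $Z$, the margin $\eps$ is an
increasing function of $\xi_0$ whose difference quotients lie in $[\chi_-,1]$.
It has a unique zero $\xi^*=\xi^*(Z)$. The values of $\xi_0$ with
$r<\eps\le2r$ form an interval of length at least $r$ inside
$[\xi^*,\xi^*+2/\chi_-]$. Choose $R$ with $\Prob(|\xi^*|\le R)\ge1/2$. The
density of $\xi_0$ is bounded below on bounded sets, so
$\Prob(r<\eps\le2r)\ge r/C$. Dividing \eqref{eq:mean} by this probability
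gives (v). \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:unbounded}}
The parameters of each phase are determined by $\bu_0$, and the event of
Lemma~\ref{lem:reg} does not involve the input set. The argument for
Proposition~\ref{prop:round} therefore applies to every phase, and the
exceptional events have total probability at most $\sum_k2^{-k}\delta/2$.
Outside them, and on $\cA$, part (a) of that proposition provides a valid
initial input for each new phase. By part (d), phase $k$ uses only the levels
$0,\dots,k-1$. The proof of Theorem~\ref{th:main} then shows that this phase is
safe, takes finitely many measurements, and has a positive minimal inter-event
time.

Let $M_k(\bx)=\max_{\bu\in\cU_k}h(\bx,\bu)$. The relatively open sets
$\{\bx\in\cC:M_k(\bx)>0\}$ increase with $k$ and cover $\cC$ by
Assumption~\ref{as:cbf}(a). By compactness, there is $\eps'>0$ such that
$M_k\ge\eps'$ on $\cC$ for all large $k$. If phase $k$ ends, then
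Proposition~\ref{prop:round}(a) gives a point of $\cC$ with $M_k<2^{2-k}$. This
is impossible for large $k$. Hence there are finitely many phases, and all
claims follow. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:lower}}
\emph{A set of borderline plants.} We use the decomposition \eqref{eq:split}
and the notation $Z$, $\xi^*$, $\chi$, $\chi_-$. Let $h^*$ and $M^*$ be the
functions $h$ and $M$ for $\xi_0=\xi^*$, so that $\min_{\cC}M^*=0$. Let
$\bx^*=\bx^*(Z)$ be the lexicographically first minimizer of $M^*$. We take
$\bx_0=[1;x_2^*;\dots;x_n^*]$ and any fixed $\bu_0\in\cU$.

Let $\bar h(\bx)=16|x_1-3/4|$. The support of a centered GP in the space of
continuous functions on $\cC$ is the closure of its RKHS \cite{vdV}. By
universality and independence, for each $t>0$ we have $|h-\bar h|\le t$ on
$\cC\times\cU$ with positive probability. On this event, $|\eps|\le t$, hence
$|\xi_0-\xi^*|\le t/\chi_-$ and $|h^*-\bar h|\le t(1+1/\chi_-)$. Taking $t$
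small and $R$ large, we find that
\[
\cZ=\{Z:|\xi^*|\le R,\ |h^*-\bar h|\le\tfrac12\text{ on }\cC\times\cU\}
\]
has positive probability.

Fix $Z\in\cZ$ and
\[
0<s\le\bar s=\min\big\{\tfrac12,\ \sigma/(2\sqrt{\bar N})\big\},
\]
where $\bar s=\frac12$ if $\bar N=0$. The functions $h^\pm=h^*\pm s\chi$
correspond to $\xi_0=\xi^*\pm s$, and they are within $1$ of $\bar h$. In
particular, $h^\pm(\bx_0,\bu_0)\ge3\ge r_0$.

Consider the plant \eqref{eq:example} built from $h^+$. For every input in
$\cU$, it has $\dot x_1\le5-6=-1$ when $x_1\in[\frac12,1]$, and $\dot x_1\ge3$
when $x_1=0$. Its state therefore stays in $\cC$. Its margin is at least
$s\chi_->0$, so $\cA$ holds. Since $M^*(\bx^*)=0$, we have
$|x_1^*-3/4|\le1/32$. Whatever inputs are applied, the state passes through
$\bx^*$ before time $1/2$.

\emph{Two experiments.} Run the scheme on this plant, with labels generated by
$h^+$ in the first experiment and by $h^-$ in the second. Denote the two laws
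by $\Prob^+$ and $\Prob^-$. Let $E$ be the event that the scheme runs until
time $1/2$ with at most $\bar N$ measurements. In the first experiment, the
complement $E^c$ is a failure of the scheme on $\cA$. In the second experiment,
$E$ forces a violation in the sense of Definition~\ref{def:cert}, because
$\max_{\bu\in\cU}h^-(\bx^*,\bu)=-s\chi(\bx^*)<0$.

The plant and the initial data are the same in both experiments. Thus $E$ is
the same function of the internal randomness of the scheme and the first
$\bar N$ labels. The conditional means of each label differ by at most $2s$. By
the chain rule, the Kullback--Leibler divergence between the two laws of these
variables is at most $2\bar Ns^2/\sigma^2\le1/2$. Pinsker's inequality bounds
their total variation distance by the square root of half the divergence. Hence
\begin{equation}\label{eq:twopoint}
\Prob^+(E^c)+\Prob^-(E)\ge\tfrac12 .
\end{equation}

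\emph{Averaging over the prior.} In Definition~\ref{def:cert}, choose the plant
as follows. If $Z\in\cZ$ and $\xi_0=\xi^*-s$ with $0<s\le\bar s$, use the plant
built from $h^+$. Otherwise, use \eqref{eq:example} itself. Let $p_*>0$ be a
lower bound for the density of $\xi_0$ on $[-R-1,R+1]$. The certifying property
and the assumed success probability give, respectively,
\begin{align*}
\delta&\ge p_*\,\E\Big[\one_{\{Z\in\cZ\}}\int_0^{\bar s}\Prob^-(E)\,
\mathrm ds\Big],\\
\delta&\ge p_*\,\E\Big[\one_{\{Z\in\cZ\}}\int_0^{\bar s}\Prob^+(E^c)\,
\mathrm ds\Big].
\end{align*}
Adding them and using \eqref{eq:twopoint} yields
$4\delta\ge p_*\Prob(Z\in\cZ)\,\bar s$. Let $\delta_0=p_*\Prob(Z\in\cZ)/8$. For
$\delta<\delta_0$, we obtain $\bar s\le\delta/(2\delta_0)<1/2$. Hence
$\bar s=\sigma/(2\sqrt{\bar N})$ and
$\bar N\ge\delta_0^2\sigma^2/\delta^2$. \hfill$\blacksquare$

\end{document}
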